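# 2-Stage robust MILP with column-wise uncertainty: lower bounds in the number of linking rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-stage robust linear programs with continuous recourse, full recourse and a separate uncertainty budget for each column. We measure their difficulty by the number $T$ of rows linking the two stages. With right-hand side uncertainty, $2^T$ linear programs give the worst scenario. With $u$ uncertain columns, $O(u^{T-1})$ are enough for fixed $T$. We prove that the problem is then W[1]-hard and that, under the Strong Exponential Time Hypothesis, the exponent of $u$ cannot be lowered to $(1-\varepsilon)T$. Next we consider binary first-stage variables without side constraints. The robust problem is pseudo-polynomial with two rows and strongly NP-hard with three. Finally, for a production problem with $T$ products and unary data, dynamic programming takes polynomial time of degree $O(2^T)$. Under the Exponential Time Hypothesis, no algorithm has degree $O((2-\varepsilon)^T)$.

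## 1 Introduction

In two-stage robust optimization, a first decision is taken, an adversary chooses the data, and a recourse decision repairs the solution. Billionnet, Costa and Poirion [4] solve such problems by constraint generation when the recourse variables are continuous. They begin with an uncertain right-hand side, restricted by a budget in the sense of Bertsimas and Sim [3]. They then show that the same method applies when each column of the constraint matrix has its own budget, and they test the right-hand side version on a production problem. We ask whether an algorithm can handle uncertain columns at a cost comparable to that of an uncertain right-hand side.

NP-hardness does not answer this question, since the right-hand side case is already NP-hard [19]. Other variants are located in the polynomial hierarchy in [11, 22], and the approximability of packing problems with column-wise uncertainty is studied in [1]. To our knowledge, the role of the number $T$ of linking rows has not been determined for the model of [4]. This parameter separates the two kinds of uncertainty in three settings, shown in Table 1. In each of them we give an algorithm and a matching lower bound.

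| Setting | Only the right-hand side is uncertain | Column-wise uncertainty |
|---|---|---|
| $x\in[0,1]^p$ | $2^TL^{O(1)}$ | $f(T)\,u^{T-1}L^{O(1)}$; under SETH, not $f(T)\,u^{(1-\varepsilon)T}L^{o(T)}$ |
| $x\in\{0,1\}^p$, unary data, fixed $T$ | polynomial | polynomial for $T\le2$; NP-hard for $T=3$ |
| $x\in\{0,1\}^p$, unary data, identity recourse matrix | $L^{O(T)}$ | $L^{O(2^T)}$; under ETH, not $L^{O((2-\varepsilon)^T)}$ |

Table 1: Time to solve the robust problem with full recourse. Here $L$ is the input length and $u\ge1$ is the number of uncertain columns.

All the lower bounds of Table 1 hold with a certain right-hand side, nonnegative data and budgets equal to 1. When the recourse matrix is certain and has $q$ columns, one can also enumerate $O(q^{\lfloor T/2\rfloor})$ dual vertices. Allowing larger budgets, we show that under SETH this exponent is asymptotically optimal too.

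The closest results that we know concern other models.

- Maximizing a norm over a polytope [17] and testing zonotope containment [9] are W[1]-hard in the dimension. These reductions exclude a sublinear exponent but do not give its leading constant.
- The robust knapsack problem is strongly NP-hard for an explicit list of scenarios [18]. Such a list couples the columns, whereas ours vary independently.
- Two-stage stochastic integer programs need doubly exponential time in their block size under ETH [15]. There the recourse is integer and the scenarios are listed.

Section 2 defines the problem and describes the enumeration algorithms. Section 3 proves that their exponents are asymptotically optimal. Section 4 treats two and three rows, and shows that three rows can represent any bounded rational linear or integer feasibility problem in standard form. Section 5 is devoted to the production problem. A combinatorial construction needed there is given in the Annex.

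## 2 A robust problem with few linking rows

We consider the program

$$PR\left|\ \min_{x\in X}\ \alpha x+v(R(x))\right.\qquad\text{where}\qquad R(x)\left|\begin{array}{ll}\max\limits_{A,B,d}\ \min\limits_{y}&\beta y\\ &By\ge d-Ax\\ &y\in\mathbb R^q_+ .\end{array}\right.$$

Here $v(\cdot)$ is the optimal value, $X\subseteq\mathbb R^p_+$, $\alpha,\beta\ge0$, and $A$ and $B$ have $T$ rows. All data are rational.

As in [4, Section 5.1], column $i$ of $A$ has a nominal value $\bar A_i$, a deviation vector $\Gamma_i\ge0$ and an integer budget $\bar\gamma_i\le T$. It ranges over the vectors with entries

$$A_{ti}=\bar A_{ti}-\gamma_{ti}\Gamma_{ti},\qquad 0\le\gamma_{ti}\le1,\qquad \sum_{t=1}^T\gamma_{ti}\le\bar\gamma_i .$$

The columns of $B$ are described in the same way. So is $d$, except that its deviations are added. A *scenario* is an independent choice of all these vectors. We denote by $u$ the number of columns of $A$ and $B$ with a nonzero deviation vector.

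We assume *full recourse*: the inner program is feasible for every $x\in X$ and every scenario. An instance is *nonnegative* if $A,B,d\ge0$ in every scenario.

We write $L$ for the input length, $f$ for an arbitrary computable function, $e_t$ for a unit vector and $\mathbf 1$ for the all-ones vector. The Exponential Time Hypothesis (ETH) states that 3-SAT with $n$ variables cannot be solved in time $2^{o(n)}$ [14]. Its strong form (SETH) states that there is no $\varepsilon>0$ such that $w$-SAT can be solved in time $O(2^{(1-\varepsilon)n})$ for every $w$.

For $\lambda\in\mathbb R^T_+$, let

$$a_i(\lambda)=\min_{A_i}\lambda A_i,\qquad b_j(\lambda)=\min_{B_j}\lambda B_j,\qquad d(\lambda)=\max_d\lambda d .$$

Thus $a_i(\lambda)$ is $\lambda\bar A_i$ minus the $\bar\gamma_i$ largest numbers $\Gamma_{ti}\lambda_t$. It is concave and positively homogeneous. Following [4], we dualize the inner program. Once $\lambda$ is fixed, the adversary can choose each column separately, so

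$$v(R(x))=\max\Big\{d(\lambda)-\sum_{i=1}^p x_i\,a_i(\lambda)\ :\ \lambda\ge0,\ \ b_j(\lambda)\le\beta_j,\ j=1,\dots,q\Big\}.\tag{1}$$

The next proposition applies the usual arrangement argument for Minkowski sums [12].

**Proposition 1.** *In time $f(T)(u+1)^{T-1}L^{O(1)}$ one can list scenarios $(A^s,B^s,d^s)$ such that, for every $x\in X$,*

$$v(R(x))=\max_s\varphi_s(A^sx),\qquad\text{where }\ \varphi_s(w)=\min\{\beta y:\ B^sy\ge d^s-w,\ y\ge0\}.\tag{2}$$

*Hence $R(x)$ can be solved within this bound. It can be solved in time $f(T)\,q^{\lfloor T/2\rfloor}L^{O(1)}$ if $B$ is certain, and in time $2^TL^{O(1)}$ if $u=0$. The same bounds hold for $PR$ when $X=[0,1]^p$.*

*Proof.* For each deviation vector $G$ and each pair of positive entries $G_t,G_{t'}$, take the hyperplane $G_t\lambda_t=G_{t'}\lambda_{t'}$. These $H\le(u+1)\binom T2$ hyperplanes cut $\mathbb R^T_+$ into at most $(H+1)^{T-1}$ full-dimensional closed cones. We list the cones by inserting the hyperplanes one at a time, using linear programming to test whether a cone is split.

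On one cone, the numbers $G_t\lambda_t$ admit a fixed order for each $G$. So a single scenario $s$ attains all the $a_i(\lambda)$, $b_j(\lambda)$ and $d(\lambda)$ on this cone. A point of the cone that is feasible in (1) is then dual feasible for $\varphi_s(A^sx)$, with the same value. This proves "$\le$" in (2), and "$\ge$" is immediate.

If $B$ is certain, the maximum in (1) is attained at a vertex of $\{\lambda\ge0:\lambda B\le\beta\}$. These vertices can be listed within the stated bound [6]. If $u=0$, the recourse cost is convex in $d$, and the set of possible $d$ has at most $2^T$ vertices.

In each case an optimal dual vertex gives a separating inequality, of polynomial size, for the epigraph of $v(R(\cdot))$. The last assertion follows from the ellipsoid method [13]. □

## 3 The recourse problem

We reduce from constraint systems. A *system* has $s$ variables with values in $\{1,\dots,R\}$, where $R\ge3$. For each nonempty set $J$ of at most $w$ variables, it has a list of allowed tuples. We may assume that no list is empty. A *solution* is an assignment whose restriction to each $J$ is allowed.

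### 3.1 Encoding a system by a polytope

Reductions in fixed dimension usually spend two coordinates on each variable [5, 17], which loses a factor 2 in the exponent. We use instead a block of $C$ coordinates, each with about $R^{1/(C-1)}$ possible values.

Fix an integer $C\ge2$ and set

$$N=C\lceil R^{1/(C-1)}\rceil,\qquad \mathcal K=\{k\in\mathbb N^C:\ k_1+\dots+k_C=N\}.$$

Since $|\mathcal K|\ge(N/C)^{C-1}\ge R$, we can fix a map from $\mathcal K$ onto $\{1,\dots,R\}$ and regard the variables as taking values in $\mathcal K$. Define

$$\sigma(k)=(N^2+1)k+k^2,\qquad 0\le k\le N,$$

and apply $\sigma$ to vectors coordinate by coordinate. Its inverse is increasing and strictly concave. Let $\psi$ be the minimum of the tangents to $\sigma^{-1}$ at $\sigma(0),\dots,\sigma(N)$. Then $\psi\ge\sigma^{-1}$ on $[0,\sigma(N)]$, and $\psi(\sigma(k))=k$ for $k=0,\dots,N$.

For each $J$, let $P_J$ be the convex hull of the points $\sigma(k)$, where $k\in\mathcal K^J$ is allowed. Let

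$$P=\{\xi\in\mathbb R^{Cs}:\ \xi_J\in P_J\text{ for all }J\},$$

where $\xi_J$ consists of the blocks of $\xi$ indexed by $J$. Each $P_J$ is the hull of at most $(N+1)^{wC}$ points in dimension at most $wC$. So, for fixed $w$ and $C$, brute force gives inequalities describing $P$ in time polynomial in $s$ and $R$.

**Proposition 2.** *The following are equivalent:*

1. *the system has a solution;*
2. *some $\xi\in P$ has all its coordinates in $\{\sigma(0),\dots,\sigma(N)\}$;*
3. *some $\xi\in P$ satisfies $\sum_t\psi(\xi_t)\le sN$.*

*Proof.* If $k$ is a solution, then $\sigma(k)$ satisfies 2.

Let $\xi=\sigma(k)$ satisfy 2. For a point of $\sigma(\mathcal K)$, the sum of the coordinates is at most $(N^2+1)N+N^2$. By convexity the same holds for each block of $\xi$. Summing over one block, we get $(N^2+1)\sum_t k_t\le(N^2+1)N+N^2$. Hence $\sum_t k_t\le N$, since this sum is an integer. As $\psi(\xi_t)=k_t$, this gives 3.

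Let $\xi$ satisfy 3. For each $J$, write $\xi_J$ as the expectation of $\sigma(\kappa^J)$, where $\kappa^J$ is a random allowed tuple. By Jensen's inequality,

$$\sigma^{-1}(\xi_t)\ge\mathbb E\,\kappa^J_t ,$$

with equality only if $\kappa^J_t$ is constant. Thus $\sum_t\sigma^{-1}(\xi_t)\ge N$ on each block. Since $\psi\ge\sigma^{-1}$, condition 3 forces equality on every block. Every $\kappa^J$ is therefore constant and equal to $\sigma^{-1}(\xi_J)$, so $\sigma^{-1}(\xi)$ is a solution. □

### 3.2 From a polytope to a nonnegative recourse matrix

Let $P\subseteq[0,\Omega]^r$ be any rational polytope given by $m$ inequalities. Set $T=r+2$ and $W=r\Omega+1$, and write $\lambda=(\xi,\lambda_0,\lambda_*)$. The set

$$\Lambda_0=\{\lambda\ge0:\ \xi\in P,\ \lambda_0=1,\ \mathbf 1\lambda=W\}$$

projects bijectively onto $P$.

The conditions $\xi\in P$ and $\lambda_0=1$ consist of $m+2$ inequalities $g\lambda\le g'$. For each of them, give $B$ the column $g+M\mathbf 1$ with cost $g'+MW$, where $M$ is large enough to make both nonnegative. Add the column $\mathbf 1$ with cost $W$, which ensures full recourse.

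Then $\Lambda=\{\lambda\ge0:\lambda B\le\beta\}$ is a polytope on which $\mathbf 1\lambda\le W$. Its face $\mathbf 1\lambda=W$ is exactly $\Lambda_0$.

**Proposition 3.** *Take this matrix $B$ and any uncertain matrix $A$ that is nonnegative in every scenario. Let $F=\sum_ia_i$ and let $\tau\ge0$ be rational. One can compute in polynomial time a number $D>0$ such that, for $d=D\mathbf 1$, $\alpha=0$ and $X=[0,1]^p$,*

$$v(PR)\ge DW-\tau\iff F(\lambda)\le\tau\text{ for some }\lambda\in\Lambda_0 .$$

*Proof.* As $A\ge0$ and $\alpha=0$, the decision $x=\mathbf 1$ is optimal. By (1), $v(PR)$ is the maximum over $\Lambda$ of the convex function $D\,\mathbf 1\lambda-F(\lambda)$, and it is attained at a vertex.

Cramer's rule gives a number $\eta>0$ of polynomial length such that $\mathbf 1\lambda\le W-\eta$ at every vertex outside $\Lambda_0$. Take $D=(\tau+1)/\eta$. Since $F\ge0$, these vertices have value at most $DW-\tau-1$. On $\Lambda_0$ the value is $DW-F(\lambda)$. □

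### 3.3 The lower bounds

**Proposition 4.** *Consider nonnegative instances with full recourse and certain $d$, in one of the following classes:*

- *(a) only $B$ is uncertain, the budgets are 1, and there is no first-stage variable;*
- *(b) only $A$ is uncertain, the budgets are 1, and $X=[0,1]^p$;*
- *(c) only $A$ is uncertain, and $X=[0,1]^p$.*

*In each class, deciding whether $v(PR)$ is at least a given number is W[1]-hard with parameter $T$. Under SETH, for every $0<\varepsilon<1$, this cannot be done in time $f(T)\,u^{(1-\varepsilon)T}L^{o(T)}$ in class (a) or (b), nor in time $f(T)\,q^{(1-\varepsilon)T/2}L^{o(T)}$ in class (c).*

*Proof.* We first give the three reductions.

*Class (a).* Apply Section 3.2 to the polytope of Section 3.1, with $M\ge\sigma(N)+1$. For each coordinate $t$ of $\xi$ and each $k=0,\dots,N-1$, add to $B$ a column with cost $MW$, budget 1,

$$\text{nominal value }\ e_t+\sigma(k+1)e_0+M\mathbf 1,\qquad\text{deviation }\ 2e_t+(\sigma(k)+\sigma(k+1))e_0 .$$

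This column is nonnegative in every scenario. On $\Lambda_0$, its constraint in (1) reads

$$\min\{\xi_t-\sigma(k),\ \sigma(k+1)-\xi_t\}\le0 .$$

Together these constraints say that every $\xi_t$ belongs to $\{\sigma(0),\dots,\sigma(N)\}$. Take $d=\mathbf 1$. By (1) and Proposition 2, $v(PR)\ge W$ if and only if the system has a solution.

*Class (b).* Apply Section 3.2 to the same polytope. The function $\psi$ is concave and increasing, has $N+1$ pieces and vanishes at 0. So there are positive rationals $c_k,z_k$ such that

$$\psi(z)=c_0z+\sum_{k=1}^Nc_k\min\{z,z_k\}\qquad(z\ge0).$$

For each coordinate $t$ of $\xi$, give $A$ the certain column $c_0e_t$ and, for $k=1,\dots,N$, a column with $\bar A_i=\Gamma_i=c_k(e_t+z_ke_0)$ and budget 1. The latter has $a_i(\lambda)=c_k\min\{\xi_t,z_k\lambda_0\}$. Hence $F(\lambda)=\sum_t\psi(\xi_t)$ on $\Lambda_0$. We conclude by Propositions 2 and 3 with $\tau=sN$.

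In both classes, $T=Cs+2$ and $u=CsN$.

*Class (c).* Here we use one polygon per variable, as in [5, 17]. Let $p$ be the total number of forbidden tuples and let $\omega=2p+2$. The points $(\omega^k,\omega^{-k})$, $1\le k\le R$, are the vertices of a polygon. Apply Section 3.2 to the product of $s$ copies of it. Then $T=2s+2$ and $q=sR+3$.

For each $J$ and each forbidden tuple $(l_j)_{j\in J}$, give $A$ a column whose entries in the two rows of each variable $j\in J$ are $\omega^{-l_j}$ and $\omega^{l_j}$. Its other entries are 0. Take $\Gamma_i=\bar A_i$ and budget $2|J|-1$.

Then $a_i(\lambda)$ is the smallest of the $2|J|$ corresponding products $\bar A_{ti}\lambda_t$. At the vertex of $\Lambda_0$ given by an assignment $k$, it equals $\omega^{-\max_{j\in J}|k_j-l_j|}$. So $F\le p/\omega<1/2$ at a solution, and $F\ge1$ at every other vertex. As $F$ is concave, its minimum over $\Lambda_0$ is attained at a vertex. We conclude by Proposition 3 with $\tau=1/2$.

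*Consequences.* In the three cases, the construction time and $L$ are $O((sR)^{c})$, where $c$ depends only on $w$ and $C$. Finding a clique of size $s$ is a system with $w=2$, so taking $C=2$ proves W[1]-hardness.

Now suppose that one of the excluded algorithms exists, and fix $C\ge1+2/\varepsilon$. Given a $w$-SAT formula with $n$ variables, split the variables into $s$ groups as in [20]. This gives a system with $R=2^{\lceil n/s\rceil}$. For fixed $s$ we have $u=O(R^{1/(C-1)})$ in classes (a) and (b), and $q=O(R)$ in class (c). Since $(1-\varepsilon)C/(C-1)\le1-\varepsilon/2$, the formula is decided in time

$$O\big(R^{(1-\varepsilon/2)s+o(s)}\big),$$

where $o(s)$ is taken for fixed $w$ and $C$. For each $w$, choose a constant $s$ that makes this exponent at most $(1-\varepsilon/4)s$. Then $w$-SAT is solved in time $O(2^{(1-\varepsilon/4)n})$ for every $w$, contrary to SETH. □

In these instances the optimal first-stage decision is known, so the bounds already apply to a single recourse problem. They give the leading constant in the exponent of $u$ and in that of $q$. They do not give it for the exponent of the total length $L$.

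## 4 The robust problem with two or three rows

We now take $X=\{0,1\}^p$ and integer data written in unary. If $A$ is certain, $v(R(x))$ depends only on $Ax$, which takes $L^{O(T)}$ values. Dynamic programming over the columns finds the least cost $\alpha x$ for each value. By Proposition 1, $PR$ is then polynomial for every fixed $T$, and is solved in time $L^{O(T)}$ if only $d$ is uncertain. When $A$ is uncertain, polynomial solvability stops at $T=2$, unless P = NP.

### 4.1 Two rows

**Proposition 5.** *If $T\le2$ and $X=\{0,1\}^p$, then $PR$ can be solved in pseudo-polynomial time, even when $A$, $B$ and $d$ are all uncertain.*

*Proof.* For $T=1$ there is one scenario in (2), and the preceding argument applies.

For $T=2$, number the cones of Proposition 1 as $s=0,\dots,r$ by increasing $\lambda_2/\lambda_1$. The order of $\Gamma_{1i}\lambda_1$ and $\Gamma_{2i}\lambda_2$ changes at most once. So there is an index $s_i$ such that $A^s_i=A^0_i$ for $s<s_i$ and $A^s_i=A^r_i$ for $s\ge s_i$. Hence

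$$A^sx=A^0x+\sum_{i:\ s_i\le s}(A^r_i-A^0_i)x_i .$$

Guess the vector $w=A^0x$ and the value $z=v(R(x))$. By (2), there are polynomially many candidates for each.

Process the columns by nondecreasing $s_i$. A state is the pair of partial sums

$$w'=\sum A_i^0x_i,\qquad w''=\sum(A^r_i-A_i^0)x_i ,$$

and we store the least cost that reaches it. For each $s$, when exactly the columns with $s_i\le s$ have been processed, delete the states with $\varphi_s(w+w'')>z$. At the end keep only the states with $w'=w$.

This gives the minimum of $\alpha x$ subject to $A^0x=w$ and $v(R(x))\le z$. Adding $z$ and minimizing over the guesses gives $v(PR)$. A state consists of four polynomially bounded integers, so the time is polynomial. □

### 4.2 Three rows

Let $I_1,I_2,I_3$ be disjoint nonempty sets with $n$ elements in all. A *pair* consists of two elements from different sets, and a *triple* has one element from each set. For a vector $x$ indexed by the triples and a pair $\pi$, let $m_\pi(x)=\sum_{i\supset\pi}x_i$. Given integers $m_\pi\ge0$, the *line-sum polytope* is

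$$\mathcal T=\{x\ge0:\ m_\pi(x)=m_\pi\text{ for every pair }\pi\}.$$

**Proposition 6.** *One can construct in polynomial time an integer $\theta$ and a nonnegative instance with $T=3$, full recourse, certain $B$ and $d$, and budgets 1, such that*

$$\alpha x+v(R(x))\ge\theta\quad\text{for all }x\ge0,$$

*with equality if and only if $x\in\mathcal T$. Its data are integers bounded by a polynomial in $n$ and $\sum_\pi m_\pi$.*

*Proof.* Assign the first $n$ primes $g_k$ to the elements $k$, and let $g_{\max}$ be the largest. For a triple $i=\{i_1,i_2,i_3\}$ with $i_t\in I_t$, take

$$\bar A_i=\Gamma_i=(g_{i_1},g_{i_2},g_{i_3}),\qquad\bar\gamma_i=1 .$$

Then $a_i(\lambda)$ is the sum of the two smallest numbers $g_{i_t}\lambda_t$.

For a pair $\pi=\{k,l\}$ with $k\in I_t$ and $l\in I_{t'}$, put

$$f_\pi(\lambda)=\min\{g_k\lambda_t,\ g_l\lambda_{t'}\},\qquad \mu^\pi=g_le_t+g_ke_{t'} .$$

If $\lambda\ge0$ has a zero coordinate, then $a_i(\lambda)=\sum_{\pi\subset i}f_\pi(\lambda)$, and so

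$$\sum_ix_ia_i(\lambda)=\sum_\pi m_\pi(x)f_\pi(\lambda).\tag{3}$$

Let $\mathcal V$ consist of the three unit vectors and all the $\mu^\pi$. Set $d=(1+g_{\max}\sum_\pi m_\pi)\mathbf 1$. For $\mu\in\mathcal V$ define

$$r_\mu=d\mu-\sum_\pi m_\pi f_\pi(\mu),$$

which is positive because $f_\pi(\mu)\le g_{\max}\mathbf 1\mu$. With sums over $\mathcal V$, put

$$\rho=\sum_\mu r_\mu,\qquad\alpha_i=\sum_\mu a_i(\mu),\qquad\theta=\sum_\mu d\mu .$$

Let $\Lambda$ be the set of $\lambda\ge0$ that are dominated by a convex combination of the points $\rho\mu/r_\mu$. It is a full-dimensional down-closed polytope in $\mathbb R^3_+$. Hence $\Lambda=\{\lambda\ge0:\lambda B\le\beta\}$ for some nonnegative integer $B$ and $\beta$, which we take as the recourse data.

Each vertex of $\Lambda$ is a point $\rho\mu/r_\mu$, possibly with some coordinates set to zero, and each facet is spanned by three vertices. So $B$ and $\beta$ can be computed in polynomial time and have polynomially bounded entries. Since $\Lambda$ is bounded, every row of $B$ has a positive entry, and full recourse holds.

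Let $x\ge0$ and $h_x(\lambda)=d\lambda-\sum_ix_ia_i(\lambda)$. By (1), and by averaging with the positive weights $r_\mu/\rho$,

$$v(R(x))\ \ge\ \max_{\mu\in\mathcal V}\ \rho\,\frac{h_x(\mu)}{r_\mu}\ \ge\ \sum_{\mu\in\mathcal V}h_x(\mu)\ =\ \theta-\alpha x.\tag{4}$$

Suppose that equality holds throughout. Then all the ratios $h_x(\mu)/r_\mu$ are equal. Every $f_\pi$ vanishes at the unit vectors, so the common ratio is 1. By (3), the function

$$\sum_\pi(m_\pi(x)-m_\pi)f_\pi$$

vanishes on $\mathcal V$.

Consider this function on the quadrant spanned by $e_t$ and $e_{t'}$. It is linear between consecutive rays through points of $\mathcal V$, so it vanishes on the whole quadrant. The rays through the $\mu^\pi$ are distinct because the primes are distinct. Thus $f_\pi$ is the only term that is not differentiable at $\mu^\pi$ within this quadrant, and its coefficient must be zero. Hence $x\in\mathcal T$.

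Conversely, let $x\in\mathcal T$. Then $h_x(\mu)=r_\mu$ on $\mathcal V$. Since $\sum_ix_i\le\sum_\pi m_\pi$, we have $d-Ax\ge0$ in every scenario. So $h_x$ is convex and nondecreasing, and its maximum over $\Lambda$ is attained at a point $\rho\mu/r_\mu$. Every term of (4) is then equal to $\rho$. □

**Proposition 7.** *For $T=3$ and $X=\{0,1\}^p$, the problem $PR$ is strongly NP-hard. This holds for nonnegative instances with full recourse, certain $B$ and $d$, and budgets 1.*

*Proof.* Deciding whether a partial Latin square can be completed is NP-complete [7]. Let $I_1,I_2,I_3$ be its rows, columns and symbols. Set $m_\pi=0$ if the pair $\pi$ occurs in a filled cell, and $m_\pi=1$ otherwise. The completions correspond to the binary points of $\mathcal T$. By Proposition 6, one exists if and only if $v(PR)=\theta$. □

A similar jump from two to three directions is known in discrete tomography [10].

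Proposition 6 also gives more than hardness. De Loera and Onn [8] transform in polynomial time any rational polytope $\{y\ge0:Ey=c\}$ into a line-sum polytope. Deleting coordinates maps the latter bijectively onto the former, and also gives a bijection between their integer points. Every such polytope is therefore represented, in the same sense, by the set $\{x\ge0:\alpha x+v(R(x))\le\theta\}$ of a robust problem with three rows.

## 5 Application to the production problem

Consider the production problem of [4, Section 6.2], without purchase limits and with uncertain production. There are $T$ products and $p$ possible factories, and $X=\{0,1\}^p$. Factory $i$ costs $\alpha_i$ and produces the vector $A_i$. Missing units of product $t$ are bought at price $\beta_t$, so $B$ is the identity matrix. The data are again integers written in unary.

The maximum in (1) is attained at one of the $2^T$ vertices of the box $0\le\lambda\le\beta$. So $v(R(x))$ depends only on the $2^T$ corresponding integers $\sum_ix_ia_i(\lambda)$, each of absolute value $L^{O(1)}$. Dynamic programming over the factories therefore solves $PR$ in time $L^{O(2^T)}$, against $L^{O(T)}$ when only the demand is uncertain.

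To show that the base 2 is optimal, we store a graph with $n$ vertices in about $\log_2n$ products. Write $\operatorname{vc}(G)$ for the least size of a vertex cover of $G$. The following proposition is proved in the Annex.

**Proposition 8.** *Let $G$ have $n$ vertices and maximum degree at most 3. In polynomial time one can construct a graph $G'$, the number $\operatorname{vc}(G')-\operatorname{vc}(G)$, integers $0<H<T$ with $T\ge3$ and $T=(1+o(1))\log_2n$, and the following subsets of $\{1,\dots,T\}$:*

- *a nonempty set $V_i$ for each vertex $i$ of $G'$;*
- *a set $U_e$ of size $H$ for each edge $e$ of $G'$.*

*We have $V_i\subseteq U_e$ if and only if $i$ is an end of $e$. Moreover, some set of size $H$ contains no $V_i$.*

**Proposition 9.** *Under ETH, for every $0<\varepsilon<1$, the production problem with unary data cannot be solved in time $L^{O((2-\varepsilon)^T)}$. This holds when the demand is certain, every factory nominally makes one unit of each product, the deviations are 0 or 1, and the budgets are 1.*

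*Proof.* Apply Proposition 8, and let $n'$ be the number of vertices of $G'$. Take all prices equal to 1. A *factory of type $V$* has nominal column $\mathbf 1$, deviation vector equal to the indicator of $V$, and budget 1.

For $U\subseteq\{1,\dots,T\}$, let $\lambda^U$ be the indicator of the complement of $U$. A factory $i$ of type $V$ has

$$a_i(\lambda^U)=T-|U|-1+[V\subseteq U],$$

where the bracket is 1 if the inclusion holds and 0 otherwise.

Put $M=2(n'T+2)$ and create three families of factories:

- $M$ factories of cost 0 for each type of size 2;
- one *blocking* factory of cost 0 for each type of size $H$ that is not a set $U_e$;
- one factory of type $V_i$ and cost $T-H-1+\frac1{n'+1}$ for each vertex $i$ of $G'$.

Let $n_0$ be the number of factories of cost 0. Production is nonnegative, so we may open all of them. Give every product the demand $n_0-M(H-\frac12)$. This is a nonnegative integer, since $M$ is even and $n_0\ge M\binom T2\ge MT$.

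Let $x$ describe the open vertex factories, and let $|x|$ be their number. Let $\operatorname{bl}(U)$ count the blocking factories whose type is contained in $U$. Among the factories of the first family, $M\binom{|U|}2$ have their type contained in $U$. The objective of (1) at $\lambda^U$ is therefore

$$K-\frac M2(|U|-H)^2-\operatorname{bl}(U)-\sum_{i\in G'}x_ia_i(\lambda^U),\qquad K=n_0-M\Big(H-\frac12\Big)T+\frac{MH^2}2 .$$

It is at least $K-1-n'T$ when $|U|=H$, and at most $K-2-n'T$ otherwise. Hence

$$v(R(x))=K-(T-H-1)|x|-\min_{|U|=H}\Big(\operatorname{bl}(U)+\sum_{i\in G':\ V_i\subseteq U}x_i\Big).$$

The minimum is at most 1, because some set of size $H$ contains no $V_i$. It is 0 exactly when some edge of $G'$ has no open end. So the total cost is $K-1+|x|/(n'+1)<K$ if $x$ is a vertex cover, and at least $K$ otherwise. It follows that

$$v(PR)=K-1+\frac{\operatorname{vc}(G')}{n'+1}.$$

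Multiplying all costs and prices by $n'+1$ makes the data integer. Since $2^T=n^{1+o(1)}$, the instance is built in polynomial time and has unary length $L=n^{O(1)}$. Moreover $(2-\varepsilon)^T\le n^{1-\varepsilon'}$ for some $\varepsilon'>0$ and all large $n$.

An algorithm with the excluded running time would thus compute $\operatorname{vc}(G)$ in time $2^{O(n^{1-\varepsilon'}\log n)}=2^{o(n)}$. Under ETH this is impossible for graphs of maximum degree 3 [14, 16]. □

In particular, under ETH, no algorithm for this problem runs in time $2^{(2-\varepsilon)^T}L^{O(1)}$.

## Annex: proof of Proposition 8

Let $h\ge2$ be the least integer such that $R^h\ge n$, where $R=\binom{2h}h$. Since $\log_2(R^h)=2h^2-O(h\log h)$, we have $2h^2=(1+o(1))\log_2n$ and $R^h=n^{1+o(1)}$. Give the vertices of $G$ distinct *addresses* in $\mathbb Z_R^h$.

**Routing.** We use the classical factorization behind Beneš networks [2]: every permutation $\pi$ of $\mathbb Z_R^h$ is a product of $2h-1$ permutations, each of which changes at most one coordinate.

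We recall the proof, which is by induction from the trivial case $h=1$. Write $\mathbb Z_R^h=\mathbb Z_R\times Y$. For each point, join its $Y$-part to the $Y$-part of its image. This gives an $R$-regular bipartite multigraph on two copies of $Y$, which splits into $R$ perfect matchings.

First replace the first coordinate of each point by the number of its matching. Then apply to the $Y$-part the permutation defined by that matching, in $2h-3$ steps by induction. Finally give the first coordinate its target value. Each step is a permutation, and the construction takes time polynomial in $R^h$.

**The graph $G'$.** Partition the edges of $G$ greedily into five matchings. Matching $c$ defines a permutation of $\mathbb Z_R^h$, which exchanges the ends of each of its edges and fixes the other addresses. Factor this permutation as above.

For each edge of matching $c$, choose one end, and replace the edge by a path with $2h-2$ internal vertices. The $j$-th internal vertex from the chosen end has *level* $(c,j)$. Its address is the image of the chosen end under the first $j$ factors. The original vertices have level 0.

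There are $10h-9$ levels. Since the factors are permutations, a vertex of $G'$ is determined by its level and its address. The addresses of adjacent vertices differ in at most one coordinate. Give colour 0 to level 0, and colour 1 or 2 to level $(c,j)$ according to the parity of $j$. Adjacent vertices then have different colours.

Subdividing an edge twice increases the vertex cover number by exactly one [21]. Therefore $\operatorname{vc}(G')=\operatorname{vc}(G)+(h-1)|E(G)|$.

**The sets.** The products consist of:

- $h$ address blocks and three check blocks, one per colour, each with $2h$ products;
- one marker for each level;
- $h$ padding products.

Thus $T=2h^2+17h-9=(1+o(1))\log_2n$. In each block, encode the elements of $\mathbb Z_R$ by the $R$ subsets of size $h$.

For a vertex $i$ with address $(z_1,\dots,z_h)$, let $V_i$ consist of the marker of its level, the code of $z_j$ in address block $j$ for each $j$, and the code of $z_1+\dots+z_h$ in the check block of its colour.

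For an edge $e=\{i,i'\}$, the set $V_i\cup V_{i'}$ has between $h^2+2h+2$ and $H=h^2+3h+2$ elements. Add padding products to obtain a set $U_e$ of size $H$.

Suppose that $V_k\subseteq U_e$. The marker shows that $k$ has the level of one end of $e$, say $i$. In all address blocks except at most one, $U_e$ contains only the code used by $i$. So the addresses of $k$ and $i$ differ in at most one coordinate.

In the check block of their colour, $U_e$ also contains only the code used by $i$, because $i'$ has another colour. The two addresses therefore have the same sum. They are equal, and $k=i$.

Finally, there are $2h^2+7h\ge H$ products that are not markers. Any $H$ of them form a set that contains no $V_i$. □
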